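# Randomized Distributed Lexicographic Multipath Routing in Near-Linear Rounds per Bit of Precision

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lee, Misra, and Rubenstein spread a data session over a network so that the sorted sequence of single-link attack costs is lexicographically minimal. With $n$ nodes, $m$ links, and $p$ digits of precision, their distributed Lex-Control algorithm takes $O(pn^2m)$ time. We give a randomized distributed algorithm that takes $O(pn\log^8 n)$ rounds, in expectation and with probability at least $1-1/n$, using $O(p)$-bit messages. It applies to every feasible single-session instance with $p$-bit data, where $p\ge\log_2 n$. It always returns a feasible routing in which every link's attack cost is within $2^{-p}$ of its value in the lexicographic optimum. For $p=O(\log n)$, the worst-case number of rounds is optimal up to a polylogarithmic factor. The best earlier bound known to us is $O(m)$, which is quadratic on dense networks.**

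***Index Terms*— Multipath routing, lexicographic optimization, network flows, CONGEST model, rollback.**

## I. Introduction

A session that uses many paths loses only part of its data when one link is attacked. Lee, Misra, and Rubenstein [15] choose the paths to minimize the largest loss, then the second largest, and so on. Their main theorem states that the distributed Lex-Control algorithm converges to this lexicographic optimum. Lex-Control finds bottleneck cuts one after another, and it solves network-wide maximum-flow problems for each.

Faster maximum-flow algorithms do not remove the cost of this sequence. There can be $n-1$ bottlenecks, each depending on the earlier ones, and one network-wide operation can take $\Omega(n)$ rounds. In this paper, we process the entire sequence in near-linearly many rounds per bit of precision. Table I compares the bounds.

**TABLE I.** Rounds for $p=O(\log n)$, where $D$ is the hop diameter.

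| Method | Rounds |
|---|---|
| Lex-Control [15] | $O(n^2m\log n)$ |
| $n-1$ bottleneck searches using the flow algorithm of [19] | $n^{3/2+o(1)}(\sqrt n+D)$ |
| Collecting the whole network at one node | $O(m)$ |
| **This paper** (randomized, error $2^{-p}$) | $O(n\log^9 n)$ |
| Worst-case lower bound | $\Omega(n)$ |

Our solution has two parts.

- The *Cut-Probe algorithm* detects an overloaded cut with at most $k$ nodes on one side in $k\operatorname{polylog} n$ rounds. It works inside a cluster of diameter $O(k\log n)$, however many nodes the cluster has.
- The *Lex-Rollback algorithm* lets clusters fix bottlenecks speculatively and lets larger clusters undo their mistakes. Only $O(n/k)$ bottlenecks need a probe of scale larger than $k$, so every scale contributes a near-linear number of rounds.

Section II states the problem and the main theorem. Sections III and IV describe the two algorithms. Section V discusses earlier work, Section VI discusses limitations, and Section VII concludes. The appendices contain the proofs.

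## II. Problem Formulation

### A. Lexicographic Optimization

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a weakly connected simple directed graph with $n$ nodes and $m$ links. Cycles and antiparallel links are allowed. A session of throughput $X$ runs from $s$ to $t$. Link $l$ has a bandwidth $B_l$ and a security constant $c_l\in[0,1]$.

A *feasible routing* is an $s$–$t$ flow $\mathbf x$ of value one with
$$0\le x_l\le b_l:=\min(B_l/X,1).$$
The *attack cost* of $l$ is $c_lx_l$. A feasible routing $\mathbf x^*$ is *lexicographically optimal* if its non-increasing sequence of attack costs is lexicographically smallest. This is Problem 5 of [15].

Fix an integer $p\ge\log_2 n$. We assume that $X$ and all $B_l$ are positive integers at most $2^p$, and that each $c_l$ is a multiple of $2^{-p}$. Nodes have distinct $O(\log n)$-bit identifiers. They know $n,m,p,X$ and the data of their own links. In one synchronous round, adjacent nodes exchange $O(p)$ bits in both directions. For $p=O(\log n)$, this is the CONGEST model.

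***Theorem 1:*** *Suppose that a feasible routing exists. A randomized distributed algorithm computes a feasible routing $\mathbf x$ such that*
$$|x_l-x_l^*|\le 2^{-p}$$
*for every lexicographically optimal $\mathbf x^*$ and every link with $c_l>0$. The output is always correct. In expectation, and with probability at least $1-1/n$, the algorithm uses $O(pn\log^8 n)$ rounds and $O(pnm\log^8 n)$ messages.*

Below, "with high probability" means with failure probability at most $n^{-C}$, where the constant $C$ can be made as large as needed. We write $z^+=\max(z,0)$. Components and hop distances ignore link directions.

### B. Ranked Instances

A *ranked instance* has integer capacities $0\le u_l\le 4m$ and integer supplies $d(v)$. A *flow* is an integer vector $0\le f\le u$ with net outflow $d(v)$ at each node $v$. We require that a flow exists.

Link $l$ consists of the *units* $(l,1),\dots,(l,u_l)$, and $f$ *uses* $(l,k)$ if $f_l\ge k$. Units have distinct $O(p)$-bit *keys*, which increase with $k$ and are known to the link's endpoints.

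Start with all flows as candidates and visit the units in decreasing key order. If some candidate avoids the current unit, discard all candidates that use it. One flow $f$ survives, the *greedy flow*. It is characterized by the following property:

> (G) For every other flow $f'$, the highest-key unit used by exactly one of $f,f'$ is used by $f'$.

Appendix II-C reduces Theorem 1 to computing the greedy flows of $O(p)$ ranked instances. Until then, we work with one ranked instance.

### C. Times, Pins, and Cuts

Number the units $0,\dots,T-1$ in decreasing key order, so $T\le4m^2$. We call $0,\dots,T$ *times*; they are unrelated to rounds. Let $l(\theta)$ be the link of unit $\theta$. Let $U_l(\theta)$ count the units of $l$ numbered at least $\theta$. Nodes refer to a time by its unit's key, so they never compute this numbering.

A link may carry one *pin*, consisting of a time $\tau<T$ and a value in $\{0,U_l(\tau)\}$. The link is then *fixed* at all times $\theta>\tau$. Its *range* $[\mathrm{lo}_l(\theta),\mathrm{hi}_l(\theta)]$ is the single pinned value when it is fixed, and is $[0,U_l(\theta)]$ otherwise. Let $\mathcal F(\theta)$ be the set of flows within these ranges. Ranges shrink with time, so $\mathcal F(0)\supseteq\dots\supseteq\mathcal F(T)$.

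For $Y\subseteq\mathcal N$, define the two *slacks*
$$\sigma^+(Y,\theta)=\sum_{l\text{ leaves }Y}\mathrm{hi}_l(\theta)-\sum_{l\text{ enters }Y}\mathrm{lo}_l(\theta)-d(Y),\qquad \sigma^-(Y,\theta)=\sigma^+(\mathcal N\setminus Y,\theta).$$
Both depend only on $d(Y)$ and on the *cut* of $Y$, the links with exactly one endpoint in $Y$. Reversing all links and negating the supplies exchanges the two signs.

A signed set is *tight* if its slack is zero and *violated* if its slack is negative. By Hoffman's theorem and flow integrality [1], $\mathcal F(\theta)\neq\emptyset$ exactly when no set is violated at $\theta$.

For any real vector $f$ within the ranges, the *excess* $\mathrm{ex}(v)$ is $d(v)$ plus the inflow minus the outflow of $v$. Each link gives a forward residual arc of capacity $\mathrm{hi}_l-f_l$ and a backward one of capacity $f_l-\mathrm{lo}_l$. If $\mathrm{res}(Y)$ is the residual capacity leaving $Y$, then
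$$\sigma^+(Y,\theta)=\mathrm{res}(Y)-\mathrm{ex}(Y).\tag{1}$$
Thus, for $f\in\mathcal F(\theta)$, the set $(Y,+)$ is tight exactly when every leaving link is at its upper bound and every entering link is at its lower bound. We call these the values *forced* by the set. For the sign $-$, the two bounds are exchanged.

### D. Clusters

Let $J=\lceil\log_2n\rceil$. Lemma 1 constructs node sets
$$Z_0\supseteq Z_1\supseteq\dots\supseteq Z_J=\emptyset,\qquad |Z_j|\le 2n/2^j.$$
The *level-$j$ clusters* are the components of $\mathcal G-Z_j$. Each has a spanning tree of depth $O(2^j\log n)$.

Cluster $Q$ is *below* $P$, and $P$ is *above* $Q$, if $Q\subseteq P$ and $Q$ has strictly smaller level. Two clusters are *comparable* if they are the same or one is below the other. A subset of a level-$j$ cluster $P$ is *small for $P$* if it has at most $2^j$ nodes.

Let $\mathcal L[P]$ be the links with an endpoint in $P$. Because the sets $Z_j$ are nested, $\mathcal L[P]$ and $\mathcal L[Q]$ intersect only when $P$ and $Q$ are comparable.

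## III. Cut-Probe Algorithm

### A. Description of the Cut-Probe Algorithm

The algorithm tries to drain all excess from a cluster. It keeps a set $A$ of active nodes and treats every other node as an unlimited sink. In each phase, a few random active nodes become sinks. The new sinks shorten the paths along which excess must travel, but they are likely to miss any given small set.

Set $\eta=1/(2n^2)$. Let $S$ be a sufficiently large constant power of $n$, and let $q=\Theta(\log n)$ be a power of two with $2^q\ge12mS$. Flow values in a probe are multiples of $1/S$.

**Algorithm 1** Cut-Probe$(P,\theta)$, for $P$ of level $j$

For each sign, perform $\Theta(\log n)$ independent runs. A run for the sign $+$ is as follows.

1. Set $f_l=\mathrm{lo}_l(\theta)$ on $\mathcal L[P]$, and set $A=P$.
2. Repeat for $q$ phases:
   - Remove each node from $A$ independently with probability $\pi=1/(2^{j+1}q)$.
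   - Apply Lemma 2 with $h=2/\pi$ to the residual arcs whose tails lie in $A$, measuring flow in multiples of $1/S$. Augment $f$ by the result.
3. Compute $E=\sum_{v\in A}\mathrm{ex}(v)^+$.
4. Starting from the nodes of $A$ with excess greater than $\eta$, search inside $A$ to depth $2^j$ along residual arcs of capacity greater than $\eta$. Compute the exact slack of the reached set $Y$.

The probe *passes* if every run has $E<1$, and *fails* otherwise. If some run finds a violated set, the probe also returns one such set with its sign.

### B. Discussion of the Cut-Probe Algorithm

A probe takes $O(2^j\log^5n)$ rounds. With high probability, it passes at feasible times and fails when a small set is violated (Lemma 4). It promises neither answer when only large sets are violated. The next algorithm tolerates either answer in that case.

## IV. Lex-Rollback Algorithm

### A. Description of the Lex-Rollback Algorithm

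Each cluster searches for the last time that appears feasible and pins a cut that becomes violated immediately afterward. It removes later pins, which may rest on wrong assumptions. Each cluster also has a *floor*, which stops it from changing the past of a decision made above it.

**Algorithm 2** Check$(P)$

1. Take the units of $\mathcal L[P]$ as search candidates. For $\Theta(\log n)$ iterations, or until none remain, choose a uniformly random candidate $\theta$ and run Cut-Probe$(P,\theta)$.
   - If it passes, record $\theta$ and discard all candidates at most $\theta$.
   - If it fails, discard all candidates at least $\theta$.
2. Let $\theta$ be the last recorded time, and run Cut-Probe$(P,\theta+1)$. Stop if no time was recorded or no set is returned.
3. Let $Y$ be the returned signed set. Stop unless $Y$ is tight at $\theta$, its cut contains $l(\theta)$, and $\theta\ge\mathrm{floor}(P)$.
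4. *Commit at time $\theta$:*
   - Remove all pins with time greater than $\theta$ from $\mathcal L[P]$.
   - Give each unpinned link in the cut of $Y$ a pin with time $\theta$ and its forced value.
   - Set the floor of every cluster below $P$ to $\theta$.

**Algorithm 3** Lex-Rollback

1. Start with no pins and all floors zero.
2. For steps $i=1,\dots,9nJ$, and for each level $j$ such that $2^j$ divides $i$, all level-$j$ clusters run Check in parallel. Different levels run one after another.
3. Give each link its pinned value, or zero if it has no pin. If this vector meets all supplies, return it. Otherwise restart.

### B. Discussion of the Lex-Rollback Algorithm

Each level-$j$ Check receives a fixed slot of $O(2^j\log^6n)$ rounds. Nodes can therefore follow the schedule by counting rounds. Including the final test, one attempt takes
$$O(n)+\sum_{j=0}^{J}\frac{9nJ}{2^j}\,O(2^j\log^6n)=O(n\log^8n)\tag{2}$$
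rounds. A node stores data only about its own links and its $O(\log n)$ clusters.

The same bounds cover the maximal-rate sessions of [15]. To find the maximum rate, simulate a new $s$–$t$ path alongside a spanning-tree path. Give its links bandwidth $X'=\sum_lB_l$ and security constant one, and give all original links constant zero. At throughput $X'$, the optimum sends exactly $X'-X_{\max}$ along the new path. Theorem 1 with precision $3p+2$ therefore determines the integer $X_{\max}$.

The time and message bounds also hold in reliable asynchronous networks. Awerbuch's $\alpha$-synchronizer [2] simulates a round with $O(1)$ time and $O(m)$ messages.

## V. Related Work

Megiddo [16] and Gallo, Grigoriadis, and Tarjan [5] study lexicographic objectives on the links at the terminals. Georgiadis et al. [6] optimize over all links by recursively fixing bottleneck cuts; see also Gurvich [8]. Lee, Misra, and Rubenstein [15] add bandwidth constraints and a distributed implementation. We keep their use of tight cuts but change how the cuts are found and scheduled. Frank and Murota [4] treat integral flows, where ties between links require further work. Our ranked instances have no ties and resemble the prioritized flows of Kozen [14].

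For distributed maximum flow with polynomially bounded data, de Vos [19] obtains $n^{1/2+o(1)}(\sqrt n+D)$ rounds. Haeupler, Hershkowitz, and Saranurak [9] give distributed algorithms for length-constrained flows.

Our Lemma 2 uses Sherman's area-convex regularizer [18] and Nesterov's dual extrapolation [17], analyzed in the manner of Cohen, Sidford, and Tian [3]. A recent broadcast paper [21, Lemma 3.3] already uses this regularizer to solve a length-penalized flow relaxation in $O(h\log^2n)$ distributed rounds. We claim no novelty for that method. We include a proof of the precise version that we need.

Several other ingredients are classical: ball carving [2], hitting long paths with random nodes [20], proximity scaling [10], and speculation with rollback [11]. Small-sided cuts have been studied through local algorithms [12] and sparse submodular minimization [7]. See [13] for more on area convexity. Our contribution is the probe of Section III, the rollback scheme with its accounting, and the resulting bound for the whole lexicographic problem.

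## VI. Practical Issues

*Precision and randomness:* Lex-Control is deterministic and converges to the exact optimum, with its complexity stated for $p$ digits. Our algorithm has a random running time and returns $p$ correct bits. If the optimal proportions are multiples of $2^{-p}$, running with precision $p+2$ and rounding recovers the exact attack costs.

*Sparse networks:* When $m$ is close to $n$, collecting the network at one node is faster than our bound. For $p=O(\log n)$, our improvement over collection is polynomial whenever $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

*Small diameter:* The lower bound uses networks of linear diameter. We do not determine the complexity on networks of small diameter.

*Implementation:* We assume that nodes and links work correctly during the computation. We have not optimized the logarithmic factors or run experiments.

## VII. Conclusions

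For a feasible single session, all lexicographically optimal attack costs can be computed to $p$ bits in $O(pn\log^8n)$ expected rounds. At inverse-polynomial precision, this is within a polylogarithmic factor of the worst-case time needed to send one message across the network.

## Appendix I. Subroutines

***Lemma 1:*** *(Clusters) The clusters of Section II-D can be constructed in $O(n\log n)$ rounds.*

*Proof:* For $j=J-1,\dots,0$, start with $Z_j=Z_{j+1}$ and the graph $\mathcal G-Z_{j+1}$. From a remaining node, grow a breadth-first ball until the next layer has at most $2^{-j}$ times as many nodes as the ball. Make the ball a cluster, add that layer to $Z_j$, and delete both. Repeat until no node remains.

A ball of radius $r$ has at least $(1+2^{-j})^r$ nodes, so $r\le2^j\log_2n$. The balls are disjoint, so level $j$ adds at most $n/2^j$ nodes. Summing over the levels gives $|Z_j|\le2n/2^j$.

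By doubling the search depth and pipelining the layer counts, a ball is found in $O(r+1)$ rounds. This is at most proportional to its size. A token touring a spanning tree of $\mathcal G$ selects the centers, so each level takes $O(n)$ rounds. ∎

***Lemma 2:*** *(Short-range routing) Let $A\subseteq\mathcal N$ and $1\le h,R\le n^{O(1)}$. Consider at most $2m$ residual arcs $e$, with tails in $A$ and integer capacities $r_e\le R$, and integer excesses $|\mathrm{ex}(v)|\le R$. Write $\partial g(v)$ for the net inflow of an arc vector $g$, and set*
$$\Phi(g)=\sum_{v\in A}\bigl(\mathrm{ex}(v)+\partial g(v)\bigr)^+.$$
*In $O(h\log^2n)$ rounds, the nodes of $A$ deterministically compute an integer vector $0\le g\le r$ such that, for every real $0\le g^*\le r$,*
$$\Phi(g)\le\Phi(g^*)+\|g^*\|_1/h+7m.$$

*Proof:* Delete arcs of capacity zero. Ignore nodes with no arcs, which contribute a constant to $\Phi$. Consider points $z=(g,y)$ with $0\le g\le r$ and $y\in[0,1]^A$, and put $y_v=0$ outside $A$. Define
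$$L(g,y)=\langle y,\mathrm{ex}+\partial g\rangle,\qquad \Gamma(z)=(\partial^{\top}y,\,-\mathrm{ex}-\partial g).$$
Then $\Phi(g)=\max_yL(g,y)$ and
$$\langle\Gamma(z),z-z'\rangle=L(g,y')-L(g',y).\tag{3}$$
With sums over all pairs of an arc $e$ and an endpoint $v$ of $e$, let
$$\rho(z)=\sum_{(e,v)}\bigl(g_ey_v^2+5g_e\ln g_e\bigr),$$
$$\Delta(z,z')=\sum_{(e,v)}\Bigl((g_e+g'_e)(y_v-y'_v)^2+\frac{2(g_e-g'_e)^2}{g_e+g'_e}\Bigr),$$
where $0\ln0=0$ and $0/0=0$.

*Two inequalities.* First,
$$\rho(z)+\rho(z')-2\rho\bigl(\tfrac{z+z'}2\bigr)\ge\Delta(z,z')/8.\tag{4}$$
For one summand, write the two points as $(g\pm\alpha,y\pm\beta)$; the case $g=0$ is trivial. Since $(1+\xi)\ln(1+\xi)+(1-\xi)\ln(1-\xi)\ge\xi^2$, the left side is at least
$$2g\beta^2-4|\alpha\beta|+5\alpha^2/g\ \ge\ g\beta^2+\alpha^2/g.$$
The right side is $g\beta^2+\alpha^2/(2g)$, which proves (4).

Second,
$$|\langle\Gamma(z')-\Gamma(z),z''-z'\rangle|\le\Delta(z,z')+\Delta(z',z'').\tag{5}$$
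Each pair $(e,v)$ contributes at most $|y'-y||g''-g'|+|y''-y'||g'-g|$ to the left side. We have
$$|y'-y||g''-g'|\le g'(y'-y)^2+\frac{2(g''-g')^2}{g'+g''}.$$
For $g''\le3g'$, this follows from the AM–GM inequality. For $g''>3g'$, the last term alone exceeds $|g''-g'|$, and $|y'-y|\le1$. The other product is bounded symmetrically, which proves (5).

*The iteration.* Let $\delta=1/32$. Suppose that $Q$ is $\rho$ plus an affine function and that $\hat z$ minimizes $Q$ to additive error $\delta$. Then (4) gives
$$Q(z)\ge Q(\hat z)+\Delta(z,\hat z)/8-2\delta\quad\text{for all }z.\tag{6}$$
Set $Q_0=\rho$ and $K=\lceil8h(2+10\ln R)\rceil$. For $0\le k<K$, compute $\delta$-minimizers $z_k$ of $Q_k$ and $w_k$ of $Q_k+\frac18\langle\Gamma(z_k),\cdot\rangle$. Then put
$$Q_{k+1}(z)=Q_k(z)+\tfrac18\langle\Gamma(w_k),z-w_k\rangle.$$
Using (6) at $w_k$, then (5), and then (6) at $z_k$, we obtain
$$\begin{aligned}
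Q_{k+1}(z)&=Q_k(z)+\tfrac18\langle\Gamma(z_k),z-w_k\rangle+\tfrac18\langle\Gamma(w_k)-\Gamma(z_k),z-w_k\rangle\\
&\ge Q_k(w_k)-\tfrac18\Delta(z_k,w_k)-2\delta\ \ge\ Q_k(z_k)-4\delta.
\end{aligned}$$
Hence $\min Q_K\ge\min\rho-4K\delta$.

Let $\bar g$ be the average of the arc parts of the $w_k$. Evaluate $Q_K$ at $(g^*,y)$, where $y$ attains $\Phi(\bar g)$. By (3),
$$\Phi(\bar g)\le\Phi(g^*)+\frac8K\bigl(\rho(g^*,y)-\min\rho\bigr)+32\delta.$$
Here $\rho(g^*,y)\le(2+10\ln R)\|g^*\|_1$, $\min\rho\ge-8m$, and $K\ge16$. The error is thus at most $\|g^*\|_1/h+4m+1$. Rounding $\bar g$ down adds at most $2m$.

*Computing the minimizers.* Up to a constant, each objective is $\rho+\langle\alpha,g\rangle+\langle\beta,y\rangle$, with locally known coefficients of size $n^{O(1)}$. For fixed $y$, the optimal value on an arc $e=(u,v)$ is
$$g_e=\min\bigl\{r_e,\ \exp\bigl(-1-(\alpha_e+y_u^2+y_v^2)/10\bigr)\bigr\}>0.$$
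For fixed $g>0$, the optimal $y_v$ is the projection of $-\beta_v/(2\sum_{e\ni v}g_e)$ onto $[0,1]$.

Changing $y$ by $\varepsilon$ in maximum norm changes each $\ln g_e$, and hence each $\ln\sum_{e\ni v}g_e$, by at most $2\varepsilon/5$. For $\kappa\ge0$, the map $\xi\mapsto\min(1,\kappa\exp(-\xi))$ is 1-Lipschitz. The combined update of $y$ is therefore a $2/5$-contraction. Its fixed point is the $y$-part of the minimizer.

One update takes one round. Performing $O(\log n)$ updates, rounded to $O(\log n)$ bits, approximates both parts of the minimizer to any required inverse-polynomial accuracy. Both endpoints of an arc use the same rounding. Moving a point by $\varepsilon\le1$ changes the objective by at most $n^{O(1)}\sqrt\varepsilon$, so this gives a $\delta$-minimizer. The total is $O(K\log n)$ rounds. ∎

## Appendix II. Proofs

### A. Correctness of the Cut-Probe Algorithm

By symmetry, we analyze runs for the sign $+$. Let
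$$\nu=\max_{Y\subseteq P}\bigl(-\sigma^+(Y,\theta)\bigr)\ge0.$$

***Lemma 3:*** *(Draining) With high probability, a run ends with $E\le\nu+\eta$.*

*Proof:* Consider the start of a phase, before sampling. Let $E$ be the total positive excess on $A$. We route these excesses in the residual network to the deficits in $A$ and to the sinks. By the max-flow min-cut theorem and (1), the amount that can be routed is
$$E+\min_{Y\subseteq A}\bigl(\mathrm{res}(Y)-\mathrm{ex}(Y)\bigr)\ge E-\nu.$$
Fix such a routing of value $(E-\nu)^+$, made of simple paths whose nodes lie in $A$, except possibly the last.

Now sample the new sinks, and cut each path at its first new sink, if it has one. Call the resulting arc vector $g^*$. Each shortened path has expected length at most $1/\pi$, so
$$\mathbb E\|g^*\|_1\le(E-\nu)^+/\pi.$$
Every excess node that stays active sends as much as before, and no deficit is overfilled. Thus $g^*$ leaves total positive excess at most $\nu$ on the new active set. Its arcs all have active tails.

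By Lemma 2, the total $E'$ after the phase satisfies $(E'-\nu)^+\le\|g^*\|_1/h+7m/S$. Therefore
$$\mathbb E(E'-\nu)^+\le\tfrac12(E-\nu)^++7m/S.$$
Initially $E\le\sum_v|d(v)|+\sum_lu_l\le12m^2$. After $q$ phases, $\mathbb E(E-\nu)^+\le15m/S$. Markov's inequality bounds the failure probability by $15m/(\eta S)$. ∎

***Lemma 4:*** *(Probe guarantees) At level $j$, Cut-Probe$(P,\theta)$ takes $O(2^j\log^5n)$ rounds. Any returned set is violated and lies in $P$. With high probability:*

*(a) if $\mathcal F(\theta)\ne\emptyset$, the probe passes;*

*(b) if a set small for $P$ is violated, the probe fails;*

*(c) if a set small for $P$ is violated and no slack is below $-1$, the probe returns a set.*

*Proof:* A run makes $q$ calls to Lemma 2 with $h=O(2^j\log n)$. It also performs one bounded search and a constant number of tree aggregations. This gives the running time. Returned sets are verified exactly.

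In (a), we have $\nu=0$, so Lemma 3 applies.

For (b), let $W$ be a small violated set. A run creates a sink in $W$ with probability at most $|W|q\pi\le1/2$. With high probability, some run of the correct sign creates none. In that run, (1) gives $E\ge\mathrm{ex}(W)\ge1$.

For (c), consider the same run. Now $\nu=1$, and we may assume $E\le1+\eta$. Since $\mathrm{ex}(W)=1+\mathrm{res}(W)$,
$$\mathrm{res}(W)+\sum_{v\in A\setminus W}\mathrm{ex}(v)^+\le\eta.$$
The search therefore starts in $W$ and cannot leave it, so the depth limit has no effect.

Every residual arc leaving the reached set $Y$ has capacity at most $\eta$. Every node of $W\setminus Y$ has excess at most $\eta$. Hence $\mathrm{res}(Y)\le m\eta$ and $\mathrm{ex}(Y)\ge1-n\eta$. As $(m+n)\eta\le1/2$, equation (1) shows that $Y$ is violated. ∎

### B. Correctness of the Lex-Rollback Algorithm

Clusters of one level use disjoint links, so we may order their simultaneous commits arbitrarily. A commit by $P$ at time $\theta$ changes ranges only on $\mathcal L[P]$, and only at times greater than $\theta$. Lemmas 5, 6, and 8 hold for all outcomes of the random choices.

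***Lemma 5:*** *(Persistence) Whenever a pin with time $\theta$ is present, every flow in $\mathcal F(\theta)$ takes its value on its link. Moreover, $l(\theta)$ has a pin with time at most $\theta$.*

*Proof:* Let $P$ place the pin, using the tight set $Y$. Both claims hold immediately after this commit. They continue to hold until a cluster comparable with $P$ commits at a time below $\theta$. Until then, the ranges on $\mathcal L[P]$ at time $\theta$ are unchanged, and pins there with time at most $\theta$ remain.

Let $Q$ make the first such commit, and suppose that $Q$ is below $P$. The floor of $Q$ was last set either by the given commit or by a later commit of a cluster above $Q$. Every cluster above $Q$ is comparable with $P$. By the choice of $Q$'s commit, its floor is at least $\theta$, a contradiction.

Hence $Q$ is $P$ or lies above $P$, and its commit removes the pin. ∎

For each $\theta<T$, Lemma 5 leaves two cases.

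- **Case 1:** $l(\theta)$ has a pin with time at most $\theta$. Its flow is then constant on $\mathcal F(\theta)$, and $\mathcal F(\theta+1)=\mathcal F(\theta)$.
- **Case 2:** It has no such pin. Then no pin has time $\theta$. The only change of range from $\theta$ to $\theta+1$ is that $\mathrm{hi}_{l(\theta)}$ decreases by one.

***Lemma 6:*** *(Soundness) If $\mathcal F(\theta)\neq\emptyset$, it equals the set of greedy candidates after units $0,\dots,\theta-1$ have been visited.*

*Proof:* We use induction, the case $\theta=0$ being immediate. Suppose that $\mathcal F(\theta+1)\ne\emptyset$. In Case 1, either all candidates use unit $\theta$ or none does, so neither set changes. In Case 2, $\mathcal F(\theta+1)$ consists of the candidates that avoid unit $\theta$. Since it is nonempty, the greedy rule keeps exactly this set. ∎

Define the *frontier*
$$\theta^*=\max\{\theta:\mathcal F(\theta)\neq\emptyset\}.$$
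A commit at $\theta$ requires a set violated at $\theta+1$, so $\theta\ge\theta^*$. If $\theta>\theta^*$, the commit leaves the ranges at $\theta^*$ and $\theta^*+1$ unchanged. If $\theta=\theta^*$, it establishes Case 1, and the frontier increases.

A *stage* is a maximal period with a fixed frontier $\theta^*<T$. During a stage, Case 2 holds at $\theta^*$. Consequently:

> (∗) Every set violated at $\theta^*+1$ has slack $-1$, is tight at $\theta^*$, and has $l(\theta^*)$ in its cut.

The *level* of the stage is the least $j$ such that a set small for some level-$j$ cluster is violated at $\theta^*+1$. This level is at most $J$, because $\mathcal N$ is the level-$J$ cluster.

Call an attempt *good* if every probe satisfies Lemma 4(a)–(c) and every search in Check exhausts its candidates. Whatever the probe answers, a random pivot leaves at most $3/4$ of the candidates in expectation. There are polynomially many probes and searches, each using fresh randomness. An attempt is therefore good with high probability.

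***Lemma 7:*** *(Progress) In a good attempt, a stage of level $j$ ends no later than the first execution of the level-$j$ Checks that starts during the stage.*

*Proof:* Let $W$ be small for a level-$j$ cluster $P$ and violated at $\theta^*+1$. Since ranges shrink with time, $W$ is violated at all later times. Thus the probes of $P$ pass exactly at the times at most $\theta^*$.

By (∗), $l(\theta^*)\in\mathcal L[P]$, so the search returns $\theta^*$. By Lemma 4(c) and (∗), the final probe returns a set satisfying the first two conditions of line 3.

It remains to show that $\mathrm{floor}(P)\le\theta^*$. This is clear if the floor was never reset. Otherwise, consider the most recent commit by a cluster $P'$ above $P$. Its time is $\theta=\mathrm{floor}(P)$. Just before it, Cut-Probe$(P',\theta)$ passed. Since $W$ is also small for $P'$, it was not then violated at $\theta$.

That commit set the floors of $P$ and of all clusters below $P$ to $\theta$. Since then, these are the only clusters comparable with $P$ that can have committed. By induction, their floors and commit times have all been at least $\theta$. The ranges on $\mathcal L[P]$ at time $\theta$ are therefore unchanged.

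So $W$ is still not violated at $\theta$, which implies $\theta\le\theta^*$. Cluster $P$ commits at $\theta^*$ and ends the stage. ∎

***Lemma 8:*** *(Few expensive stages) At most $n-1$ stages end in one attempt. For each $j<J$, at most $3n/2^j$ of them have level greater than $j$.*

*Proof:* Let $H$ be the graph on $\mathcal N$ formed by the links that are not fixed at the frontier. The frontier never decreases, and pins with time below it are never removed. Thus $H$ only loses links.

Suppose that a stage ends through a commit with set $Y$, of sign $+$ by symmetry. The link $l=l(\theta^*)$ belongs to $H$ and leaves $Y$. Let $K$ be its component in $H$. The commit separates the nonempty parts $K\cap Y$ and $K\setminus Y$. This proves the first claim.

Before the commit, take $f\in\mathcal F(\theta^*)$. Each link in the cut of $K\cap Y$ is either fixed or crosses the cut of $Y$ in the same direction. By (1), $(K\cap Y,+)$ is tight at $\theta^*$. Likewise, $(K\setminus Y,-)$ is tight. Both slacks contain the term $\mathrm{hi}_l$, so both sets are violated at $\theta^*+1$.

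Suppose that one of these parts, $W$, avoids $Z_j$ and has at most $2^j$ nodes. Let $W'$ be its intersection with the level-$j$ cluster containing its endpoint of $l$. No link joins $W'$ to $W\setminus W'$. The cut of $W'$ is therefore contained in that of $W$, and it includes $l$. So $W'$ is also tight at $\theta^*$ and violated at $\theta^*+1$. The stage then has level at most $j$.

Give each node of $Z_j$ weight one and every other node weight $2^{-j}$. The total weight is at most $3n/2^j$. We have shown that a stage of level greater than $j$ splits a component into two parts, each of weight at least one. Such a split decreases
$$\sum_{K\text{ a component of }H}\bigl(\mathrm{weight}(K)-1\bigr)^+$$
by at least one. No deletion of links increases this sum, which proves the second claim. ∎

***Theorem 2:*** *On a ranked instance, any vector returned by Lex-Rollback is the greedy flow. An attempt takes $O(n\log^8n)$ rounds and returns with high probability.*

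*Proof:* At time $T$, every range is a single value, namely the value assigned in line 3 of Algorithm 3. The vector is returned exactly when $\mathcal F(T)\ne\emptyset$. By Lemma 6, it is then the greedy flow. The duration of an attempt is given by (2).

Consider a good attempt. By Lemma 7, a level-$j$ stage beginning in step $i$ ends by step $i+2^j$; the first stage begins in step zero. By Lemma 8, the sum of $2^{\text{level}}$ over the stages that end is at most
$$n+\sum_{j<J}2^{j+1}\cdot\frac{3n}{2^j}=n+6nJ.$$
Every stage therefore begins by step $n+6nJ$. Since $2^J<2n$, it ends by step $3n+6nJ\le9nJ$. Hence the frontier reaches $T$. ∎

### C. From Ranked Instances to the Lexicographic Optimum

Let $M=m2^pX$, so that every $Mb_l$ is an integer. For a power of two $\gamma$, consider $s$–$t$ flows whose entries are multiples of $\gamma$, with
$$\text{value }\gamma\lfloor M/\gamma\rfloor\qquad\text{and capacities }u_l^\gamma=\gamma\lceil Mb_l/\gamma\rceil.$$
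Such flows exist by feasibility and flow integrality.

Give the unit that raises the flow on $l$ to $z$ the key $\kappa_l(z)=(c_lz,\,l,\,z)$. Keys are compared lexicographically, with links ordered by their endpoints' identifiers. Let $f^\gamma$ be the greedy flow, defined as in Section II-B but without the bound on capacities. For $\gamma>M$, we have $f^\gamma=0$.

For an oriented cycle $C$, let $C^+$ and $C^-$ be its forward and backward links. If pushing $\gamma$ around $C$ keeps $f^\gamma$ feasible, then (G) gives
$$\max_{l\in C^+}\kappa_l(f^\gamma_l+\gamma)>\max_{l\in C^-}\kappa_l(f^\gamma_l),\tag{7}$$
where an empty maximum of keys is $-\infty$. We also use the standard fact that a signed circulation is a sum of at most $m$ cycle flows that agree with it in sign [1].

***Lemma 9:*** *(Proximity) $\|f^\gamma-f^{2\gamma}\|_\infty\le2m\gamma$.*

*Proof:* Write $f=f^\gamma$ and $g=f^{2\gamma}$. Their values differ by $0$ or $\gamma$. Decompose $f-g$, consistently with its signs, into at most one path of amount $\gamma$ and at most $m$ cycles whose amounts are multiples of $\gamma$.

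Suppose that a cycle $C$ has amount at least $2\gamma$. Then $f_l\ge g_l+2\gamma$ on $C^+$ and $g_l\ge f_l+2\gamma$ on $C^-$. Since $u^\gamma\le u^{2\gamma}\le u^\gamma+\gamma$, we can push $2\gamma$ around $C$ in $g$, and we can push $\gamma$ against $C$ in $f$. Applying (7) twice gives
$$\max_{C^+}\kappa_l(g_l+2\gamma)>\max_{C^-}\kappa_l(g_l)\ge\max_{C^-}\kappa_l(f_l+\gamma)>\max_{C^+}\kappa_l(f_l)\ge\max_{C^+}\kappa_l(g_l+2\gamma).$$
This is a contradiction. Hence $\|f-g\|_\infty\le(m+1)\gamma\le2m\gamma$. ∎

***Lemma 10:*** *(Accuracy) If $\mathbf x^*$ is lexicographically optimal and $c_l>0$, then $|f^1_l-Mx_l^*|\le m$.*

*Proof:* Write $f=f^1$ and $g=M\mathbf x^*$. Decompose $f-g$ into at most $m$ cycles, consistently with its signs. It suffices to exclude a cycle $C$ of amount greater than one that contains a link with $c_l>0$.

Let $a^\pm=\max_{l\in C^\pm}c_lg_l$, where an empty maximum of costs is zero. Suppose that $a^->a^+$. Pushing a small amount around $C$ in $g$ is feasible, brings every cost on $C$ below $a^-$, and changes no other cost. This contradicts lexicographic optimality. Thus $a^+\ge a^-$.

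On the other hand, we can push one unit against $C$ in $f$. By (7),
$$a^-\ge\max_{C^-}c_l(f_l+1)\ge\max_{C^+}c_lf_l\ge a^+.$$
The first inequality is strict if $C^-$ contains a link with $c_l>0$, and the last is strict if $C^+$ does. Hence $a^->a^+$, a contradiction. ∎

***Proof of Theorem 1:*** Construct the clusters once. Start with $f^\gamma=0$ at the least power of two exceeding $M$, and halve $\gamma$ until it equals one. There are $O(p)$ scales.

Given $f^{2\gamma}$, restrict link $l$ to
$$[0,u_l^\gamma]\cap[f_l^{2\gamma}-2m\gamma,\ f_l^{2\gamma}+2m\gamma].$$
By Lemma 9, these intervals contain $f^\gamma$. By (G), it remains the greedy flow under this restriction.

Subtract the lower endpoints, adjust the supplies accordingly, and divide by $\gamma$, keeping the keys. The result is a ranked instance, and each node can compute its own part. Lex-Rollback solves it and thereby gives $f^\gamma$.

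Finally, output $\mathbf x=f^1/M$. This routing is feasible. By Lemma 10, its error is at most $m/M\le2^{-p}$ on every link with $c_l>0$.

There are $O(p)$ successful attempts. By Theorem 2, the expected number of failed attempts is at most $p/n$ for suitable constants. By Markov's inequality, there are at most $p$ failed attempts with probability at least $1-1/n$. Each attempt takes $O(n\log^8n)$ rounds, and each round uses $O(m)$ messages. ∎

### D. Lower Bound

***Proposition 1:*** *Let $n\ge4$ be even. Suppose that an algorithm outputs, with probability greater than $1/2$, a feasible routing in which every link's attack cost is within $1/4$ of its value in the lexicographic optimum. If each node must output the proportions on its outgoing links, the algorithm needs at least $n/2-1$ rounds on some $n$-node network, even with unbounded messages.*

*Proof:* Take two internally disjoint $s$–$t$ paths with $n/2$ links each, and let $B_l=X=1$. In instance $i\in\{1,2\}$, the last link of path $i$ has security constant one, and all other constants are zero.

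Node $s$ must send at most $1/4$ along path 1 in the first instance, and at least $3/4$ in the second. Its view has the same distribution in both instances until round $n/2-1$. Before that round, it cannot succeed on both with probability greater than $1/2$. ∎
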